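\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\me}{\mathrm{e}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

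\begin{document}

\title{Coupled Stochastic Quantizers for Privacy Preservation: From Summed to Peak Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how coarse a stochastic quantizer must be to keep the initial state of a linear system $(0,\delta)$ differentially private. Liu, Kawano, and Cao round the samples independently and require a step proportional to the sum of the output sensitivities over time. We construct a causal quantizer that, for each fixed initial state and input sequence, rounds every sample with the same probabilities as theirs but couples the decisions. A step proportional to the peak sensitivity times $\delta^{-1}\ln(\me/\delta)$ is then enough. Marginally stable plants can thus be protected for all time without input noise, and for Schur stable plants the known tracking bound remains valid at the new step. For banks of undamped oscillators with rationally independent frequencies, observed over long horizons, no coupling improves our $\delta$ by more than a factor of $80$. For every detectable plant, we determine the order, as $\delta\to0$, of the least step that gives privacy for all time. We also treat dynamic steps and, with input noise, unstable stabilizable plants.
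\end{abstract}

\section{Introduction}
A plant controlled over a digital network must quantize its measurements before sending them. Anyone listening to the network can use these messages to estimate where the plant started, and this may be confidential. Random rounding blurs the messages, so the quantizer can double as a privacy mechanism. However, each new sample gives the listener another look at the same initial state. If the rounding is repeated independently, the leakage accumulates, and it has to be offset by a coarser grid at the expense of control accuracy. The aim of this paper is to stop this accumulation without changing the grid or the rounding probabilities.

\smallskip
\subsubsection*{Literature review}
Differential privacy \cite{Dwork} has been applied to filtering \cite{LeNy}, to tracking control \cite{KawanoCao}, and to initial states \cite{WangInit}. Random quantization was shown to give $(0,\delta)$ privacy in distributed optimization in \cite{WangBasar}. The work closest to ours is that of Liu, Kawano, and Cao \cite{LKC}. If $|A^t|_1\le\beta\lambda^t$ for all $t$, their main result \cite[Theorem 3.3]{LKC} states that independent stochastic rounding with step
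\begin{align}\label{eq:old}
d\ge\frac{\zeta}{\delta}\sum_{t=0}^k\beta|C|_1\lambda^t
\end{align}
is $(0,\delta)$ differentially private up to time $k$ for initial states at distance at most $\zeta$. Later work uses stochastic quantizers to protect encryption keys \cite{RenQ} and designs them jointly with the controller under a mutual information criterion \cite{Weng}.

Several ingredients of our design are known. Noise that moves like a trajectory of the plant amounts to a single perturbation of the initial state. This is the input perturbation of \cite{LeNy}, and structured Gaussian and Laplace noises of this kind are characterized in \cite{RenM}. Uniform noise for $(0,\delta)$ privacy is studied in \cite{Geng}, and a noisy signal can be quantized afterwards without loss of privacy \cite{Kalinin}. Adding noise before quantizing, however, generally changes the distribution of each transmitted sample. Dithering is classical \cite{Gray}, and dependent rounding with prescribed marginals is used in approximation algorithms \cite{Gandhi} and in mean estimation \cite{Suresh}. We know of no earlier result that keeps the rounding probabilities exactly and gives a privacy level independent of the number of samples.

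\smallskip
\subsubsection*{Contribution}
We keep the model, the privacy definition, and the rounding probabilities of \cite{LKC}, and drop only the independence of the rounding decisions. A suitable coupling replaces \eqref{eq:old} by
\begin{align}\label{eq:new}
d\ge\frac{4\zeta}{\delta}\ln\Big(\frac{\me}{\delta}\Big)\max_{0\le t\le k}|CA^t|_\infty .
\end{align}
For a plant of order $n$, we have $|CA^t|_\infty\le n\beta|C|_1\lambda^t$. The sum over time thus becomes a maximum, at the price of a factor of at most $4n\ln(\me/\delta)$. We prove that a price of this order is unavoidable in the worst case. The results are the following.
\begin{enumerate}
\item A causal coupled quantizer is private under \eqref{eq:new}. It is private for all time if $A$ is power bounded, and it retains the tracking bound of \cite{LKC} if $A$ is Schur stable.
\item We compute the exact privacy level of independent rounding, which shows that a sum over time is necessary without coupling.
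\item For oscillator banks with rationally independent frequencies, sufficiently light damping, and sufficiently long horizons, our privacy level is optimal among all couplings up to a factor of $80$.
\item For every detectable plant with $C\ne0$, the least step giving privacy for all time is either infinite, of order $\zeta/\delta$, or of order $(\zeta/\delta)\ln(1/\delta)$ as $\delta\to0$. The Jordan form of $A$ decides which.
\item For dynamic steps, each step only has to cover the sensitivity at its own time. With input noise, this extends to all stabilizable plants, without the controllability and Markov parameter assumptions of \cite[Theorem 5.1]{LKC}.
\end{enumerate}

\smallskip
\subsubsection*{Organization}
Section~\ref{sec:pre} sets up the problem and shows the effect of coupling on a scalar plant. Section~\ref{sec:static} contains the construction, the converse results, and the tracking bounds. Sections~\ref{sec:dyn} and~\ref{sec:ust} deal with dynamic steps and unstable plants. Section~\ref{sec:num} evaluates the bounds on two examples, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

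\smallskip
\subsubsection*{Notation}
We write $\bZ_+$ for the non-negative integers, $e_j$ for the $j$th unit vector, $z_+:=\max\{z,0\}$, and $\lfloor z\rceil:=\lfloor z+1/2\rfloor$, applied entrywise. Vector norms and their induced norms are $|\cdot|_i$, $i=1,2,\infty$. Thus $|M|_1$ and $|M|_\infty$ are the largest absolute column sum and row sum of $M$. A matrix $A$ is \emph{power bounded} if $\sup_t|A^t|_1<\infty$. The total variation (TV) distance of two laws is the largest difference between the probabilities that they give to an event. It equals the least probability of disagreement over all couplings.

\section{Preliminaries}\label{sec:pre}
We work in the architecture of \cite{LKC}. A local plant sends quantized measurements to a fusion center, which sends back the control input. An eavesdropper knows the model and sees both signals. The random numbers drawn at the plant stay secret.

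\subsection{Problem Formulation}
The plant is
\begin{align}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\quad x(0)=x_0,\\
y(t)&=Cx(t),
\end{aligned}
\end{align}
with $x\in\bR^n$, $u\in\bR^m$, $y\in\bR^p$, and $C\neq0$. A public reference evolves by $x_r(t+1)=A_rx_r(t)$, and the tracking error is $e_y:=H_px-H_rx_r$. From the quantized measurement $v$ and a public $\hat x(0)$, the fusion center computes
\begin{align}\label{eq:fusion}
\begin{aligned}
\hat x(t+1)&=A\hat x(t)+Bu(t)+L(C\hat x(t)-v(t)),\\
u(t)&=K_x\hat x(t)+K_rx_r(t).
\end{aligned}
\end{align}
The tracking results use the following assumption, as in \cite{KawanoCao,LKC}.

\begin{assumption}\label{asm}
The matrices $A+BK_x$ and $A+LC$ are Schur stable, and $K_r=U-K_xX$, where $XA_r=AX+BU$ and $H_pX=H_r$.
\end{assumption}

Let $Y_k$, $V_k$, and $U_k$ stack the values of $y$, $v$, and $u$ at times $0,\dots,k$. A \emph{quantizer} with step $d>0$ is a family of Markov kernels $V_k=\cQ(Y_k)$, one for each $k$, whose output entries lie in $d\bZ$.

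\begin{definition}\label{def:sq}
A quantizer is a \emph{stochastic quantizer} if, for each fixed $Y_k$ and each entry $y_i(t)=(\ell+z)d$ with $\ell\in\bZ$ and $z\in[0,1)$,
\begin{align}\label{eq:law}
\begin{aligned}
\bP(v_i(t)=\ell d)&=1-z,\\
\bP(v_i(t)=(\ell+1)d)&=z .
\end{aligned}
\end{align}
It is the \emph{independent quantizer} if, in addition, the entries of $V_k$ are independent.
\end{definition}

The quantizer of \cite{LKC} is the independent one. Definition~\ref{def:sq} does not require causality, so our converse results also cover quantizers that see the future. All quantizers that we construct are causal.

\begin{problem}
Among stochastic quantizers, find one that keeps $x_0$ private with as small a step as possible, and bound the resulting tracking error.
\end{problem}

\subsection{A Motivating Example for Coupling}
Our quantizers have the form
\begin{align}\label{eq:dither}
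v(t)=d\left\lfloor\frac{y(t)}{d}+\frac{\theta(t)}{2}\right\rceil,\qquad\theta(t)\in[-1,1]^p,
\end{align}
so that $|v(t)-y(t)|_\infty\le d$. If $\theta_i(t)$ is uniform on $[-1,1]$, then \eqref{eq:law} holds. Moreover, two fixed inputs rounded with this same dither satisfy
\begin{align}\label{eq:disagree}
\bP(v_i(t)\ne v_i'(t))=\min\{1,|y_i(t)-y_i'(t)|/d\}.
\end{align}
The joint law of the dithers is ours to choose.

\begin{example}
Let $A=-1$ and $C=1$, as in \cite[Example 2.8]{LKC}. Take $u=0$ and $0<\zeta<d$. From $x_0=0$, every output is zero. From $x_0=\zeta$, the independent quantizer produces a nonzero output by time $k$ with probability $1-(1-\zeta/d)^{k+1}$, which tends to one.

Now draw a single uniform $\eta\in[-1,1]$ and put $\theta(t)=(-1)^t\eta$. The law \eqref{eq:law} is unchanged, but the whole output sequence is a function of $x_0+d\eta/2$. The two output laws therefore stay within TV distance $\zeta/d$ forever.
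\end{example}

For a general plant, the analogous dither is a multiple of $CA^t\eta$ with a random vector $\eta$. Its entries are usually not uniform, so \eqref{eq:law} fails. The next section repairs this defect.

\section{Trade-off Analysis for Static Coupled Quantizers}\label{sec:static}
We first recall the privacy criterion and construct the quantizer. We then show in what sense it is optimal, and finally bound the tracking error.

\subsection{Differential Privacy}
Let $O_k$ stack $C,CA,\dots,CA^k$. Let $N_k$ be the block matrix whose $(t,t')$ block is $CA^{t-t'-1}B$ for $t>t'$ and zero otherwise. The \emph{mechanism} is
\begin{align}\label{eq:mech}
V_k=\cQ(O_kx_0+N_kU_k).
\end{align}
Throughout, $\zeta>0$ is given, and $x_0,x_0'$ are \emph{adjacent} if $|x_0-x_0'|_1\le\zeta$.

\begin{definition}[{\cite[Definition 3.2]{LKC}}]\label{def:dp}
The mechanism is \emph{$(\varepsilon,\delta)$ differentially private at $k$} if
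\begin{align*}
\bP(V_k\in\cS\mid x_0,U_k)\le\me^\varepsilon\,\bP(V_k\in\cS\mid x_0',U_k)+\delta
\end{align*}
for all adjacent $x_0,x_0'$, all fixed $U_k$, and all sets $\cS$.
\end{definition}

For $\varepsilon=0$, this says that the two laws of $V_k$ are within TV distance $\delta$. We call a quantizer private when its mechanism is.

\subsection{Privacy Analysis}
Define the peak sensitivities
\begin{align*}
\Gamma_k:=\max_{0\le t\le k}|CA^t|_\infty,\qquad\Gamma_\infty:=\sup_k\Gamma_k,
\end{align*}
and the non-decreasing function
\begin{align*}
\psi(\rho):=\int_0^1\min\Big\{1,\frac\rho r\Big\}dr=
\begin{cases}\rho\ln(\me/\rho),&0<\rho\le1,\\ 1,&\rho>1.\end{cases}
\end{align*}

\begin{definition}\label{def:coupled}
Let $\tau\in\bZ_+\cup\{\infty\}$, and let $\Phi_t\in\bR^{p\times n}$ satisfy $|\Phi_t|_\infty\le1$ for $t<\tau$. The \emph{coupled quantizer} is \eqref{eq:dither} with the following dither.
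\begin{enumerate}
\item Before time $0$, draw $r$ uniformly from $(0,1)$ and, independently, $\eta$ uniformly from $[-1,1]^n$. Given these, draw independent signs $s_j\in\{-1,1\}$ with means $\eta_j$, $j=1,\dots,n$.
\item At each $t<\tau$, use fresh random numbers to draw signs $\sigma_i(t)\in\{-1,1\}$ with means $(\Phi_ts)_i$, $i=1,\dots,p$, and set
\begin{align}\label{eq:theta}
\theta(t)=r\,\Phi_t\eta-(1-r)\,\sigma(t).
\end{align}
\item At each $t\ge\tau$, draw a fresh $\theta(t)$ uniformly from $[-1,1]^p$.
\end{enumerate}
\end{definition}

When $\Phi_t$ is proportional to $CA^t$, the first term of \eqref{eq:theta} acts as a perturbation of $x_0$. The second term makes every entry of the dither exactly uniform. It depends on $\eta$ only through the $n$ bits $s$, however long the quantizer runs. The quantizer has to store only $r$, $A^t\eta$, and $A^ts$. Our main result is the following.

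\begin{theorem}\label{thm:main}
Let $\tau\in\bZ_+\cup\{\infty\}$, and let $\Gamma>0$ satisfy $|CA^t|_\infty\le\Gamma$ for all $t<\tau$. The coupled quantizer with $\Phi_t=CA^t/\Gamma$ is a stochastic quantizer. It is $(0,\delta)$ differentially private at $k$ if
\begin{align}\label{eq:main}
\delta\ge\psi\Big(\frac{2\Gamma\zeta}{d}\Big)+\frac\zeta d\sum_{\tau\le t\le k}|CA^t|_1 .
\end{align}
In particular, for $\delta\in(0,1)$, it is $(0,\delta)$ differentially private at every $k<\tau$ if
\begin{align}\label{eq:step}
d\ge\frac{4\Gamma\zeta}{\delta}\ln\frac\me\delta .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The choice $\tau=k+1$, $\Gamma=\Gamma_k$ gives \eqref{eq:new}. For $\tau=0$, we may let $\Gamma\to0$ in \eqref{eq:main} and recover \eqref{eq:old}. The theorem thus contains \cite[Theorem 3.3]{LKC}, and $\tau=0$ may remain the better choice for short horizons or strongly damped plants. For an infinite horizon, we obtain the next statement.

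\begin{corollary}\label{cor:inf}
Let $A$ be power bounded, let $\delta\in(0,1)$, and let \eqref{eq:step} hold with $\Gamma=\Gamma_\infty$. Then the coupled quantizer with $\tau=\infty$ is $(0,\delta)$ differentially private at every $k\in\bZ_+$. If $A$ is Schur stable, the same holds for every finite $\tau$ with $\sum_{t\ge\tau}|CA^t|_1\le\Gamma_\infty/2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By comparison, \cite[Corollary 3.4]{LKC} requires $\lambda<1$ and $d\ge\beta|C|_1\zeta/((1-\lambda)\delta)$.

\begin{remark}
Definitions~\ref{def:sq} and~\ref{def:dp} refer to fixed inputs. The proof shows that the privacy guarantees above also hold when $u(t)$ is any fixed function of $v(0),\dots,v(t)$, as in \eqref{eq:fusion}. Under such feedback, $y(t)$ depends on earlier dithers, so the rounding error need not have zero mean for $t<\tau$. Our tracking bounds do not assume that it does.
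\end{remark}

\subsection{Optimality of the Quantization Step}
We begin with two limitations that hold for every plant.

\begin{theorem}\label{thm:ind}
Let $\varepsilon\ge0$, $\delta\in(0,1)$, and $k\in\bZ_+$.
\begin{enumerate}
\item The independent quantizer is $(\varepsilon,\delta)$ differentially private at $k$ if and only if
\begin{align*}
\delta\ge1-\min_{1\le j\le n}\prod_{\ell=1}^{(k+1)p}\Big(1-\frac{\zeta|(O_k)_{\ell j}|}{d}\Big)_+ .
\end{align*}
This requires $d\ge\zeta|O_k|_1/\ln(1/(1-\delta))$.
\item Every stochastic quantizer that is $(\varepsilon,\delta)$ differentially private at $k$ has $d\ge\Gamma_k\zeta/(n\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ind}.
\end{proof}

By item 1), no sharper analysis of independent rounding can remove the sum over time. By item 2), the step \eqref{eq:new} is within a factor $4n\ln(\me/\delta)$ of the best one, for every plant and horizon. One might suspect that the dimension and the logarithm are artifacts of the construction. To see that they are not, let $p=1$, let $n$ be even, and consider
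\begin{align}\label{eq:osc}
\begin{aligned}
A&=\lambda\diag(R(\omega_1),\dots,R(\omega_{n/2})),\\
C&=\begin{bmatrix}C_1&\cdots&C_{n/2}\end{bmatrix},
\end{aligned}
\end{align}
where $R(\omega)$ is the planar rotation by $\omega$, the blocks $C_l\in\bR^{1\times2}$ are nonzero, and $B$ is arbitrary. For $0<\lambda\le1$,
\begin{align*}
\Gamma_\infty\le\bar\Gamma:=\sqrt2\sum_{l}|C_l|_2 ,
\end{align*}
so Theorem~\ref{thm:main} achieves $\delta=\psi(2\bar\Gamma\zeta/d)$ at every $k$.

\begin{theorem}\label{thm:opt}
In \eqref{eq:osc}, let $\omega_1,\dots,\omega_{n/2},\pi$ be linearly independent over the rationals. For all $\zeta,d>0$ and $\delta\in(0,1)$, there are $k_0\in\bZ_+$ and $\lambda_0\in(0,1)$ such that the following hold whenever $k\ge k_0$ and $\lambda\in[\lambda_0,1]$.
\begin{enumerate}
\item If a stochastic quantizer with step $d$ is $(0,\delta)$ differentially private at $k$, then
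\begin{align}\label{eq:lower}
\delta\ge\frac1{80}\,\psi\Big(\frac{2\bar\Gamma\zeta}{d}\Big).
\end{align}
For $\delta<1/80$, this implies $d\ge\frac{\bar\Gamma\zeta}{40\delta}\ln\frac{\me}{80\delta}$.
\item If a quantizer with step $d$ satisfies $|v(t)-y(t)|\le d$, though not necessarily \eqref{eq:law}, and is $(0,\delta)$ differentially private at $k$ with $\delta\le1/80$, then $d\ge\bar\Gamma\zeta/(80\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

If every $C_l=[1\ \ 0]$, then $\beta|C|_1=\sqrt2$ is admissible in \eqref{eq:old}, while $\bar\Gamma=n/\sqrt2$. Hence the product $n\ln(1/\delta)$ is the true worst-case price of replacing the sum by a maximum.

\begin{remark}
Item 2) is tight up to its constant. If we fix $r=1$ in \eqref{eq:theta}, the output depends on $x_0$ only through $x_0+d\eta/(2\Gamma)$, and $d=\Gamma\zeta/\delta$ suffices. This is plain input perturbation, and it violates \eqref{eq:law}. For the plants of Theorem~\ref{thm:opt}, the logarithm is therefore exactly the cost of the rounding law.
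\end{remark}

We can now classify all detectable plants. Let $d_{\min}(\delta)$ be the infimum of the steps for which some stochastic quantizer is $(0,\delta)$ differentially private at every $k\in\bZ_+$.

\begin{theorem}\label{thm:tri}
Let $(C,A)$ be detectable, with $C\neq0$.
\begin{enumerate}
\item If $A$ is not power bounded, then $d_{\min}(\delta)=\infty$ for all $\delta\in(0,1)$.
\item If $A$ is power bounded and all its eigenvalues of modulus one, if any, are roots of unity, then $d_{\min}(\delta)=\Theta(\zeta/\delta)$.
\item If $A$ is power bounded and has an eigenvalue of modulus one that is not a root of unity, then $d_{\min}(\delta)=\Theta((\zeta/\delta)\ln(1/\delta))$.
\end{enumerate}
The orders refer to $\delta\to0$, with constants depending only on $(C,A)$, and they are attained by causal quantizers.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tri}.
\end{proof}

For a detectable plant that is not Schur stable, $|O_k|_1\to\infty$. By Theorem~\ref{thm:ind}, the independent quantizer then loses privacy eventually, whatever its step.

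\subsection{Trade-off between Tracking and Privacy}
For a weight $Q\succeq0$, we measure tracking by
\begin{align*}
J:=\limsup_{k\to\infty}\bE[e_y^\top(k)Qe_y(k)] .
\end{align*}
Define $\cH:=H_p\begin{bmatrix}I&-I\end{bmatrix}$ and
\begin{align*}
&\cA:=\begin{bmatrix}A+BK_x&LC\\0&A+LC\end{bmatrix},\qquad\cL:=\begin{bmatrix}L\\L\end{bmatrix},\\
&\cG_t:=Q^{1/2}\cH\cA^t\cL,\qquad\gamma:=\sqrt p\sum_{t\ge0}|\cG_t|_2 .
\end{align*}
Let $Z$ solve $Z=\cA Z\cA^\top+\cL\cL^\top$.

\begin{theorem}\label{thm:J}
Under Assumption~\ref{asm}, the loop \eqref{eq:sys}, \eqref{eq:fusion} has the following properties from any initial condition.
\begin{enumerate}
\item Every causal quantizer of the form \eqref{eq:dither} gives $J\le\gamma^2d^2$.
\item The coupled quantizer with finite $\tau$ gives
\begin{align}\label{eq:J}
J\le\frac{d^2}{2}\trace(H_p^\top QH_p)\trace(Z).
\end{align}
\end{enumerate}
\end{theorem}
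\begin{proof}
See Appendix~\ref{app:J}.
\end{proof}

The bound \eqref{eq:J} is the one proved for independent rounding in \cite[Theorem 3.5]{LKC}. For Schur stable $A$, Corollary~\ref{cor:inf} therefore gives $(0,\delta)$ privacy for all time together with
\begin{align*}
J\le\frac{8\Gamma_\infty^2\zeta^2}{\delta^2}\ln^2\Big(\frac\me\delta\Big)\trace(H_p^\top QH_p)\trace(Z).
\end{align*}
The corresponding bound from \cite{LKC} contains the factor $(1-\lambda)^{-2}$, which is absent here. For marginally stable $A$, item 1) gives $J\le16\gamma^2\Gamma_\infty^2\zeta^2\delta^{-2}\ln^2(\me/\delta)$.

\section{Improving the Trade-off by Dynamic Coupled Quantizers}\label{sec:dyn}
As observed in \cite{LKC}, a step that shrinks over time can remove the steady-state error. We now allow any steps $d(t)>0$, and replace $d$ by $d(t)$ in \eqref{eq:law} and \eqref{eq:dither}. With coupling, the budget $\delta$ does not have to be divided among the time instants.

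\begin{theorem}\label{thm:dyn}
Let $\delta\in(0,1)$ and $G:=\delta/(4\zeta\ln(\me/\delta))$. Suppose that
\begin{align}\label{eq:dyn}
d(t)\ge\frac{4\zeta}{\delta}\ln\Big(\frac\me\delta\Big)|CA^t|_\infty\quad\text{for all }t\in\bZ_+ .
\end{align}
Then the coupled quantizer with $\tau=\infty$ and $\Phi_t=CA^t/(Gd(t))$ is $(0,\delta)$ differentially private at every $k$. If Assumption~\ref{asm} holds and $d(t)\to d^*<\infty$, then $J\le\gamma^2(d^*)^2$.

Conversely, if any stochastic quantizer with steps $d(t)$ is $(\varepsilon,\delta)$ differentially private at every $k$, then $d(t)\ge\zeta|CA^t|_\infty/(n\delta)$ for all $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

Thus \eqref{eq:dyn} is necessary, up to the factor $4n\ln(\me/\delta)$, at all times simultaneously. For $d(t)=d(0)q^t$ with $q<1$, \cite[Corollary 4.2]{LKC} requires $q>\lambda$ and $d(0)\ge\beta|C|_1q\zeta/((q-\lambda)\delta)$. Theorem~\ref{thm:dyn} requires only $q\ge\lambda$ and $d(0)\ge4n\beta|C|_1\zeta\delta^{-1}\ln(\me/\delta)$. The step may therefore decay at the rate $\lambda$ itself.

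\section{Privacy Protection for Stabilizable Unstable Systems}\label{sec:ust}
By Theorem~\ref{thm:dyn}, bounded steps cannot give privacy for all time when $CA^t$ is unbounded. Following \cite{LKC}, we then add a secret signal at the actuator:
\begin{align}\label{eq:noisy}
x(t+1)=Ax(t)+B(u(t)+w(t)).
\end{align}
The result \cite[Theorem 5.1]{LKC} uses independent Gaussian noise. It assumes that $(A,B)$ is controllable, with controllability index $n^*$, and that $CA^tB=0$ for $0\le t\le n^*-2$. Shaping the noise by a stabilizing gain removes both assumptions.

\begin{theorem}\label{thm:ust}
Let $A_F:=A+BF$ be Schur stable, and let $\delta_1,\delta_2\in(0,1)$. Design the mechanism as follows.
\begin{enumerate}
\item Choose the steps and the coupled quantizer as in Theorem~\ref{thm:dyn}, with $(A_F,\delta_1)$ in place of $(A,\delta)$.
\item Put $w(t)=FA_F^tz_0$, where $z_0$ is independent of the dither and uniform on $[-\zeta/(2\delta_2),\zeta/(2\delta_2)]^n$.
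\end{enumerate}
Then the quantized output of \eqref{eq:noisy} is $(0,\delta_1+\delta_2)$ differentially private at every $k$. If Assumption~\ref{asm} holds and $d(t)\to d^*<\infty$, then $J\le\gamma^2(d^*)^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

Under Assumption~\ref{asm}, one may take $F=K_x$. Since $CA_F^t\to0$, one may also take $d^*=0$, which gives $J=0$.

\section{Numerical Examples}\label{sec:num}
The figures in this section compare guarantees. They come from the formulas, not from simulation.

First, take $A=0.999R(\omega)$ with any $\omega$, $C=[1\ \ 0]$, and $\delta=0.05$, and ask for privacy at all times. Condition \eqref{eq:old} demands at least $d=20000\zeta$. Since $|\cos|+|\sin|\ge1$, we have $\lim_k|O_k|_1\ge500$, so by Theorem~\ref{thm:ind} the independent quantizer really does need $d>9700\zeta$. On the other hand, $\Gamma_\infty\le\sqrt2$ and $\psi(2\sqrt2/326)<0.0499$. By \eqref{eq:main}, the coupled quantizer with a large finite $\tau$ is private at $d=326\zeta$. For any controller satisfying Assumption~\ref{asm}, the bound \eqref{eq:J} is then more than $880$ times smaller than at any step that makes independent rounding private.

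Second, take the vehicle model of \cite[Section VI]{LKC},
\begin{align*}
A=\begin{bmatrix}I_2&0.1I_2\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_2\end{bmatrix},\quad C=H_p=\begin{bmatrix}I_2&0\end{bmatrix},
\end{align*}
with $K_x=-[I_2\ \ I_2]$, $L=-[0.7238I_2\ \ 0.002I_2]^\top$, and $K_r=A_r=H_r=Q=I_2$. With $d=4$ and Gaussian input noise, \cite{LKC} reports $(0.3,0.0961)$ privacy and $J\le53.0$. Their numbers correspond to $\zeta=0.1$. Here $A^2=A$, so item 2) of Theorem~\ref{thm:tri} applies, with a dither that is constant in time. Formula \eqref{eq:periodic} in its proof, with $\Pi=A$ and $T=1$, gives $(0,0.0275)$ privacy at the same step and with no input noise. On each axis, the transfer function from rounding error to tracking error is
\begin{align*}
-\frac{0.1\,(0.7258z-0.0018)}{(z^2-0.9)(z^2-0.2762z+0.0002)} .
\end{align*}
Its impulse response has one sign and sums to $-1$. Hence $\gamma^2=2$, and Theorem~\ref{thm:J} gives $J\le32$.

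\section{Conclusions}\label{sec:con}
The accumulation of leakage under stochastic rounding is caused by the independence of the decisions. Coupling them replaces the summed sensitivity by the peak sensitivity, at the price of a logarithm, and oscillator banks show that the resulting level cannot be improved in general beyond a constant factor. The same coupling improves the conditions for dynamic quantizers and for unstable plants. We have not determined the optimal step up to universal constants for every individual plant and finite horizon, nor the optimal step when $\varepsilon>0$.

\appendices

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:inf}}\label{app:main}
We start with a lemma that also covers feedback and dynamic steps.

\begin{lemma}\label{lem:key}
Let $G>0$, and let $M_t\in\bR^{p\times n}$ satisfy $|M_t|_\infty\le Gd(t)$ for $t<\tau$. Consider the coupled quantizer with steps $d(t)$ and $\Phi_t=M_t/(Gd(t))$.
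\begin{enumerate}
\item Every $\theta_i(t)$ is uniform on $[-1,1]$.
\item Let $y(t)=M_tx_0+b_t$, where $b_t$ is a fixed function of $v(0),\dots,v(t-1)$. For adjacent initial states, the TV distance between the laws of $V_k$ is at most
\begin{align*}
\psi(2G\zeta)+\sum_{\tau\le t\le k}\frac{|M_t|_1\zeta}{d(t)} .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(Item 1) Only $t<\tau$ needs an argument. Condition on $\eta$ and put $z:=(\Phi_t\eta)_i\in[-1,1]$. Since $\bE[s\mid\eta]=\eta$, the sign $\sigma_i(t)$ has mean $z$, and it is independent of $r$. With probability $(1+z)/2$, the sign is $1$ and $\theta_i(t)=rz-(1-r)$ is uniform on $[-1,z]$. With probability $(1-z)/2$, the sign is $-1$ and $\theta_i(t)$ is uniform on $[z,1]$. Each probability is half the length of the corresponding interval, so the mixture is uniform on $[-1,1]$.

(Item 2) Put $\tilde x:=x_0+r\eta/(2G)$. For $t<\tau$,
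\begin{align}\label{eq:post}
\frac{y(t)}{d(t)}+\frac{\theta(t)}2=\frac{M_t\tilde x+b_t}{d(t)}-\frac{1-r}2\,\sigma(t).
\end{align}
The law of $(r,s)$ does not depend on $x_0$. Given $(r,s)$, the entries $\eta_j$ are independent, with densities $z\mapsto(1+s_jz)/2$ on $[-1,1]$. As a function on $\bR$, such a density has variation $2$. Shifting it by $c$ thus changes it by at most $2|c|$ in $L^1$, that is, by at most $|c|$ in TV distance.

Replacing $x_0$ by $x_0'$ has the same effect on $\tilde x$ as shifting $\eta$ by $2G(x_0'-x_0)/r$. Adding over the entries, the two conditional laws of $\tilde x$ are within TV distance $\min\{1,2G\zeta/r\}$. Integrating over $r$, the two laws of $(r,s,\tilde x)$ are within $\psi(2G\zeta)$.

Couple the two runs so that $(r,s,\tilde x)$ agree except with probability at most $\psi(2G\zeta)$, and give them the same fresh random numbers. When these triples agree, so do the signs $\sigma(t)$. By \eqref{eq:post} and induction, so do the outputs for all $t<\tau$. Let $t\ge\tau$, and suppose that all earlier outputs agree. Then $y(t)-y'(t)=M_t(x_0-x_0')$, and the dither is fresh. By \eqref{eq:disagree}, the outputs at $t$ differ with conditional probability at most $|M_t|_1\zeta/d(t)$. A union bound over the time of the first disagreement finishes the proof.
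\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:key} with $M_t=CA^t$, $d(t)=d$, $G=\Gamma/d$, and $b_t$ the response to the input. Item 1) gives \eqref{eq:law}, and item 2) gives \eqref{eq:main}.

Put $\ell:=\ln(\me/\delta)\ge1$. Under \eqref{eq:step}, $2\Gamma\zeta/d\le\delta/(2\ell)$. Since $\ln(2\ell)\le\ell-1+\ln2\le\ell-1/4$,
\begin{align}\label{eq:slack}
\psi\Big(\frac\delta{2\ell}\Big)=\frac\delta{2\ell}\big(\ell+\ln(2\ell)\big)\le\delta-\frac\delta{8\ell}.
\end{align}
For $k<\tau$ the sum in \eqref{eq:main} is empty, so \eqref{eq:main} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
The case $\tau=\infty$ is contained in Theorem~\ref{thm:main}. For the stated finite $\tau$, the last term of \eqref{eq:main} is at most $\Gamma_\infty\zeta/(2d)\le\delta/(8\ell)$. By \eqref{eq:slack}, \eqref{eq:main} holds for every $k$.
\end{proof}

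\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}
(Item 1) Let $\Lambda(\xi):=\prod_\ell(1-|(O_k\xi)_\ell|/d)_+$. Run the two mechanisms with the same independent uniform dithers. By \eqref{eq:disagree}, their outputs coincide with probability $\Lambda(x_0-x_0')$. The minimum of $\Lambda$ on the ball $|\xi|_1\le\zeta$ is attained at a vertex $\pm\zeta e_j$. This is clear if $\Lambda$ vanishes at a vertex. Otherwise all factors are positive on the ball, and $\ln\Lambda$ is concave there. This proves sufficiency.

For necessity, take $U_k=0$, $x_0'=0$, $x_0=\zeta e_j$, and $\cS=\{V_k\ne0\}$. This event has probability $0$ under $x_0'$ and $1-\Lambda(\zeta e_j)$ under $x_0$. The bound on $d$ follows from $(1-z)_+\le\me^{-z}$.

(Item 2) With the same initial states and input, \eqref{eq:law} shows that the event $\{v_i(t)\ne0\}$ has probabilities $0$ and $\min\{1,\zeta|(CA^t)_{ij}|/d\}$. Since $\delta<1$, we get $d\ge\zeta|(CA^t)_{ij}|/\delta$ for all $i$, $j$, and $t\le k$. The largest entry of $CA^t$ in absolute value is at least $|CA^t|_\infty/n$. \hfill$\square$

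\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
An output sequence rules out some initial states altogether. We show that \eqref{eq:law} often places the true state close to a supporting hyperplane of the set of states that remain. An $L^1$ inequality of Hardy type turns this into a lower bound on the variation of the likelihood. Inequalities of this type with the distance to the boundary as weight are studied in \cite{Psaradakis}. We need a weight averaged over directions, with the right dependence on $n$, and prove that version in two lemmas.

For a bounded open set $\Omega$, a point $x\in\Omega$, and $a\neq0$, define
\begin{align*}
g_\Omega(x,a):=\sup_{x'\in\Omega}a^\top(x'-x)>0 .
\end{align*}
In both lemmas, $f\ge0$ is Lipschitz with compact support, $\Omega:=\{f>0\}$, and $D_j(f):=\int|\partial_jf|$.

\begin{lemma}\label{lem:plane}
Let $n=2$ and $a_\phi:=(\cos\phi,\sin\phi)^\top$, with $\phi$ uniform on $[0,2\pi)$. Then
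\begin{align*}
\int_\Omega f(x)\,\bE\frac1{g_\Omega(x,a_\phi)}\,dx\le2\big(D_1(f)+D_2(f)\big).
\end{align*}
\end{lemma}

\begin{proof}
(Step 1) Let $K$ be a nonempty bounded open set with diameter $\Delta$, and put $h(\phi):=\sup_{x\in K}a_\phi^\top x$. Since $h(\phi)+h(\phi+\pi)\le\Delta$, we have $\bE h(\phi)\le\Delta/2$. For $z>0$, let $\ell_\phi(z)$ be the length of the slice $\{x\in K:g_K(x,a_\phi)=z\}$. For $x$ in this slice and $\alpha\in(0,\pi/2]$,
\begin{align*}
(h(\phi)-z)\cos\alpha\pm(a_{\phi+\pi/2}^\top x)\sin\alpha\le h(\phi\pm\alpha),
\end{align*}
because the left side equals $a_{\phi\pm\alpha}^\top x$. Hence
\begin{align*}
\ell_\phi(z)\sin\alpha\le{}&h(\phi+\alpha)+h(\phi-\alpha)\\
&-2(h(\phi)-z)\cos\alpha .
\end{align*}
This also holds for an empty slice, since $h(\phi+\alpha)+h(\phi-\alpha)\ge2h(\phi)\cos\alpha$.

For $z\le\Delta/2$, choose $\cos\alpha=1-2z/\Delta$ and average over $\phi$:
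\begin{align*}
\bE\ell_\phi(z)\sin\alpha\le\Delta(1-\cos\alpha)+2z\cos\alpha=\Delta\sin^2\alpha .
\end{align*}
Thus $\bE\ell_\phi(z)\le\Delta\sin\alpha\le2\sqrt{\Delta z}$. For $\Delta/2<z\le\Delta$, the same bound follows from $\ell_\phi(z)\le\Delta$. Slices with $z>\Delta$ are empty. Therefore
\begin{align}\label{eq:set}
\int_K\bE\frac1{g_K(x,a_\phi)}\,dx=\int_0^\Delta\frac{\bE\ell_\phi(z)}z\,dz\le4\Delta .
\end{align}

(Step 2) We pass from sets to functions by the usual level set argument \cite{Mazya}. For $c>0$, let $K$ run over the connected components of $\{f>c\}$. The projections of $K$ on the two axes are intervals, of lengths $w_1(K)$ and $w_2(K)$, and the diameter of $K$ is at most their sum. Since $g_\Omega\ge g_K$ on $K$, \eqref{eq:set} gives
\begin{align*}
\int_\Omega f\,\bE\frac1{g_\Omega}\,dx\le4\int_0^\infty\sum_K\big(w_1(K)+w_2(K)\big)\,dc .
\end{align*}
The sum $\sum_Kw_2(K)$ is the integral over $x_2$ of the number of components that meet the horizontal line at height $x_2$. This number is at most the number of intervals making up $\{x_1:f(x_1,x_2)>c\}$. By the one-dimensional coarea formula, the latter number integrates over $c$ to $\frac12\int|\partial_1f|\,dx_1$. Hence $\int_0^\infty\sum_Kw_2(K)\,dc\le D_1(f)/2$. Exchanging the axes bounds the other term by $D_2(f)/2$.
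\end{proof}

\begin{lemma}\label{lem:hardy}
Let $n\ge2$, $c_1=c_2>0$, $0<c_j\le c_1/\sqrt2$ for $j\ge3$, and $S_j:=c_1+\dots+c_j$. Let
\begin{align*}
a=(c_1\cos\phi,\ c_1\sin\phi,\ \pm c_3,\dots,\pm c_n)^\top,
\end{align*}
where the angle and the signs are independent and uniform. Then
\begin{align*}
\int_\Omega f(x)\,\bE\frac1{g_\Omega(x,a)}\,dx\le\frac8{S_n^2}\sum_{j=1}^nc_jD_j(f).
\end{align*}
\end{lemma}

\begin{proof}
For $2\le j\le n$ and $x\in\Omega$, let $g_j(x,a)$ be the supremum of $a^\top(x'-x)$ over those $x'\in\Omega$ that agree with $x$ in the coordinates $j+1,\dots,n$. It is positive and lower semicontinuous, and it depends on $a$ only through $a_1,\dots,a_j$. Put $I_j:=\int_\Omega f\,\bE[1/g_j]\,dx$. Since $g_n=g_\Omega$, it suffices to prove by induction that
\begin{align}\label{eq:induct}
S_j^2I_j\le8\sum_{i\le j}c_iD_i(f).
\end{align}
Lemma~\ref{lem:plane}, applied to each planar section, gives $I_2\le2(D_1(f)+D_2(f))/c_1$. This is \eqref{eq:induct} for $j=2$.

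Let $j\ge3$. Fix $a_1,\dots,a_{j-1}$ and all coordinates of $x$ except $x_j$. Over the values of $x_j$ for which $x\in\Omega$, define
\begin{align*}
b^+:=\sup\Big(x_j+\frac{g_{j-1}}{c_j}\Big),\qquad b^-:=\inf\Big(x_j-\frac{g_{j-1}}{c_j}\Big).
\end{align*}
Then $g_j=c_j(b^+-x_j)$ if $a_j=c_j$, and $g_j=c_j(x_j-b^-)$ if $a_j=-c_j$. Both values are at least $g_{j-1}$. Write $x_j=(b^++b^-)/2+hz$, where $h:=(b^+-b^-)/2$ and $|z|<1$. With $\bE_j$ the average over the sign of $a_j$,
\begin{align*}
\bE_j\frac1{g_j}=\frac1{c_jh(1-z^2)},\qquad\frac1{g_{j-1}}\ge\frac1{c_jh(1-|z|)} .
\end{align*}
For any $\nu\in(0,1]$, it follows that
\begin{align*}
(1+\nu)\,\bE_j\frac1{g_j}-\frac1{g_{j-1}}\le\frac{\nu-|z|}{c_jh(1-z^2)}\le\frac{\nu}{c_jh}\mathbf 1_{\{|z|<\nu\}} .
\end{align*}
The integral of the right side over $x_j$ is $2\nu^2/c_j$, and $f\le\frac12\int|\partial_jf|\,dx_j$ along the line. Multiply by $f$, integrate over $x_j$ and then over the other coordinates, and average over $a_1,\dots,a_{j-1}$. This gives
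\begin{align}\label{eq:rec}
(1+\nu)I_j\le I_{j-1}+\nu^2D_j(f)/c_j .
\end{align}
Put $\kappa:=c_j/S_{j-1}\le1/(2\sqrt2)$ and $\nu:=\kappa(2+\kappa)<1$, so that $1+\nu=S_j^2/S_{j-1}^2$. Multiplying \eqref{eq:rec} by $S_{j-1}^2$ yields
\begin{align*}
S_j^2I_j\le S_{j-1}^2I_{j-1}+(2+\kappa)^2c_jD_j(f).
\end{align*}
Since $(2+\kappa)^2<8$, \eqref{eq:induct} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Dividing the states and $\zeta$ by $d$, we may assume $d=1$. Put $\rho:=2\bar\Gamma\zeta$ and take $U_k=0$. Order the blocks so that $|C_1|_2$ is the largest. In Lemma~\ref{lem:hardy}, take $c_1=c_2=|C_1|_2$ and $c_{2l-1}=c_{2l}=|C_l|_2/\sqrt2$ for $l\ge2$. Then $S_n\ge\bar\Gamma$, and the random vector $a$ lies in the torus
\begin{align*}
\cT:=\{a\in\bR^n:a_{2l-1}^2+a_{2l}^2=|C_l|_2^2\text{ for all }l\},
\end{align*}
on which $|a|_1\le\bar\Gamma$. By Kronecker's theorem, the rational independence implies that the points $(t\omega_l\bmod2\pi)_l$, $t\in\bZ_+$, are dense in $[0,2\pi)^{n/2}$. So for $\lambda=1$ the vectors $(CA^t)^\top$ are dense in $\cT$. Put $b:=4\zeta/\delta$ and $\cB:=[-b-\zeta,b+\zeta]^n$.

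(Step 1) We claim that there are $x^*\in\bR^n$, $k_0$, and $\lambda_0<1$ with the following property. For all $\lambda\in[\lambda_0,1]$, $a\in\cT$, and $\alpha\in\bR$, there are $t\le k_0$ and $N\in\bZ$ such that
\begin{align}\label{eq:net}
\max_{x\in\cB}\big|CA^t(x^*+x)-N-a^\top x-\alpha\big|<\rho/4 .
\end{align}

Choose $\phi_0\in(0,1)$ so small that rotating the first block of any $a\in\cT$ by an angle in $[-\phi_0,\phi_0]$ changes $a^\top x$ by less than $\rho/4$ on $\cB$. Under these rotations, $a_1$ sweeps an interval of length at least $c_1(1-\cos\phi_0)$. Let $x^*:=e_1/(c_1(1-\cos\phi_0))$. For each $(a,\alpha)$, some such rotation $a'$ of $a$ then satisfies $a'^\top x^*-\alpha\in\bZ$. Choosing $(CA^t)^\top$ close enough to $a'$ gives \eqref{eq:net} for $\lambda=1$ and this $(a,\alpha)$.

The inequality is strict, so the same $t$ and $N$ work in a neighborhood of $(a,\alpha,\lambda)$. Only $\alpha$ modulo $1$ matters, and $\cT\times[0,1]$ is compact. A finite subcover proves the claim.

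(Step 2) Fix $k\ge k_0$, $\lambda\in[\lambda_0,1]$, and a quantizer that is $(0,\delta)$ differentially private at $k$. For $V\in\bZ^{k+1}$, define
\begin{align*}
P_V(x)&:=\bP(V_k=V\mid x_0=x^*+x),\\
\bar P_V(x)&:=\bE P_V(x+\xi),
\end{align*}
where $\xi$ is uniform on $[-\zeta/2,\zeta/2]^n$. Each $\bar P_V$ is Lipschitz. If $\xi^j$ denotes $\xi$ with its $j$th entry replaced by $-\zeta/2$, then almost everywhere
\begin{align*}
\partial_j\bar P_V(x)=\frac1\zeta\bE\big[P_V(x+\xi^j+\zeta e_j)-P_V(x+\xi^j)\big].
\end{align*}
Privacy therefore gives $\sum_V|\partial_j\bar P_V|\le2\delta/\zeta$.

Let $\mu(x):=\prod_jb^{-1}(1-|x_j|/b)_+$. This is a probability density with $D_j(\mu)=2/b=\delta/(2\zeta)$. The functions $f_V:=\mu\bar P_V$ thus satisfy $\sum_VD_j(f_V)\le5\delta/(2\zeta)$. Write $g_V$ for $g_\Omega$ with $\Omega=\{f_V>0\}$. Summing Lemma~\ref{lem:hardy} over $V$ gives
\begin{align}\label{eq:upper}
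\bE\frac1{g_V(x,a)}\le\frac8{S_n}\cdot\frac{5\delta}{2\zeta}\le\frac{40\delta}\rho .
\end{align}
In this expectation, $x\sim\mu$, $\xi$, and $a$ are independent, and $V$ is drawn with probabilities $P_V(x+\xi)$.

(Step 3) Assume \eqref{eq:law}. Condition on $(x,\xi,a)$ and fix $z\in(0,1)$. Take $t$ and $N$ from \eqref{eq:net} with
\begin{align*}
\alpha=-a^\top(x+\xi)-z-\rho/4 .
\end{align*}
Then $CA^t(x^*+x+\xi)<N-z$. By \eqref{eq:law}, $v(t)\le N-1$ with probability at least $z$.

Let $V$ be an outcome with $v(t)\le N-1$, and let $f_V(x')>0$. Then $P_V(x'+\xi')>0$ for some $\xi'\in[-\zeta/2,\zeta/2]^n$, and $x'+\xi'\in\cB$. By \eqref{eq:law} again, $CA^t(x^*+x'+\xi')<N$. Now \eqref{eq:net} gives $a^\top(x'+\xi')+\alpha<\rho/4$, and so
\begin{align*}
a^\top(x'-x)<z+\rho/2+a^\top(\xi-\xi')\le z+\rho .
\end{align*}
We have shown that $\bP(g_V(x,a)\le z+\rho)\ge z$ for all $z\in(0,1)$. Together with \eqref{eq:upper}, this yields
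\begin{align*}
\frac{40\delta}\rho\ge\int_0^1\frac{dz}{z+\rho}=\ln\Big(1+\frac1\rho\Big).
\end{align*}
For $\rho\le1$, we have $(1+1/\rho)^2\ge4/\rho\ge\me/\rho$. For $\rho>1$, we have $\rho\ln(1+1/\rho)\ge\ln2$. In both cases $\rho\ln(1+1/\rho)\ge\psi(\rho)/2$, which proves \eqref{eq:lower}.

If $\delta<1/80$, then $\rho<1$ and $\rho\le\psi(\rho)\le80\delta$. Hence $\rho\ln(\me/(80\delta))\le\psi(\rho)\le80\delta$, which is the stated bound on $d$.

(Step 4) Assume only $|v(t)-y(t)|\le1$. Condition on $(x,\xi,a)$ and take $t$ from \eqref{eq:net} with $\alpha=0$. Two initial states that can produce the same $V$ have outputs within $2$ of each other at time $t$. For $x'$ and $\xi'$ as above, \eqref{eq:net} gives $a^\top(x'+\xi'-x-\xi)\le2+\rho/2$. Thus $g_V(x,a)\le2+\rho$ almost surely, and \eqref{eq:upper} gives $\rho/(2+\rho)\le40\delta\le1/2$. It follows that $\rho\le2$, and then that $\rho\le160\delta$. This is item 2).
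\end{proof}

\section{Proof of Theorem~\ref{thm:tri}}\label{app:tri}
(Item 1) Choose $L$ with $A+LC$ Schur stable. The identity $A^{t+1}=(A+LC)A^t-LCA^t$ shows that $A$ is power bounded whenever $CA^t$ is bounded. So $\Gamma_\infty=\infty$ in this case, and item 2) of Theorem~\ref{thm:ind} excludes every finite step.

(Item 2) The lower bound is item 2) of Theorem~\ref{thm:ind}. For the upper bound, let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus one, with $\Pi=0$ if there are none. These eigenvalues are semisimple roots of unity, so $A^t\Pi$ has some period $T\ge1$. The remainder $A^t(I-\Pi)$ decays exponentially. Draw $(\theta(0),\dots,\theta(T-1))$ uniformly from $[-1,1]^{Tp}$ and extend it periodically. Then \eqref{eq:dither} is a causal stochastic quantizer.

Fix $U_k$, and pass from $x_0$ to $x_0'$ in two stages. First change only the term $CA^t\Pi x_0$ of $y(t)$. This is the same as shifting $\theta(t)$ by $2CA^t\Pi(x_0'-x_0)/d$ for $t<T$ and extending periodically. The TV distance incurred is at most half the $1$-norm of this shift. Then change the term $CA^t(I-\Pi)x_0$, keep the dither, and use \eqref{eq:disagree} with a union bound. The mechanism is thus $(0,\delta)$ differentially private at every $k$ with
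\begin{align}\label{eq:periodic}
\delta=\frac\zeta d\bigg(\sum_{t=0}^{T-1}|CA^t\Pi|_1+\sum_{t=0}^\infty|CA^t(I-\Pi)|_1\bigg).
\end{align}

(Item 3) The upper bound is Corollary~\ref{cor:inf}. For the lower bound, take an eigenvector for the eigenvalue in question. Its real and imaginary parts give $W\in\bR^{n\times2}$ with $AW=WR(\omega)$ and $\omega/\pi$ irrational. Scale it so that $|W|_1=1$. By detectability, some row of $CW$, say the $i$th, is nonzero. Call it $C_1$.

Restrict the mechanism to $U_k=0$ and $x_0=Wz$, $z\in\bR^2$, and keep only the outputs $v_i(t)$. These round $C_1R(\omega)^tz$ according to \eqref{eq:law}, and adjacent values of $z$ give adjacent values of $x_0$. For $k\ge1$, the numbers $C_1R(\omega)^tz$, $t\le k$, determine $z$. A private stochastic quantizer for $(C,A)$ therefore yields one for \eqref{eq:osc} with $n=2$ and $\lambda=1$. By Theorem~\ref{thm:opt}, for $\delta<1/80$,
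\begin{align*}
d_{\min}(\delta)\ge\frac{\sqrt2\,|C_1|_2\,\zeta}{40\delta}\ln\frac\me{80\delta} .
\end{align*}
\hfill$\square$

\section{Proof of Theorem~\ref{thm:J}}\label{app:J}
For later use, we allow steps $d(t)\to d^*$ and the plant \eqref{eq:noisy}, where $|w(t)|_2$ is bounded by a deterministic sequence tending to zero. We prove both bounds with $d^*$ in place of $d$.

We use the coordinates of \cite{LKC}. Let $\chi$ stack $\hat x-Xx_r$ and $\hat x-x$, and put $w_v:=v-y$. Assumption~\ref{asm} gives $e_y=\cH\chi$ and
\begin{align*}
\chi(t+1)=\cA\chi(t)-\cL w_v(t)-\begin{bmatrix}0\\B\end{bmatrix}w(t).
\end{align*}
Since $\cA$ is Schur stable,
\begin{align}\label{eq:conv}
Q^{1/2}e_y(k)=-\sum_{t<k}\cG_{k-1-t}\,w_v(t)+o(1),
\end{align}
where $o(1)$ is uniform over all outcomes. Item 1) follows from $|w_v(t)|_2\le\sqrt p\,d(t)$.

If $\tau$ is finite, the terms of \eqref{eq:conv} with $t<\tau$ can be absorbed into $o(1)$. For $t\ge\tau$, the dither is independent of the past and has independent uniform entries. Given the past, $w_v(t)$ therefore has mean zero and covariance at most $d(t)^2I/4$. The remaining terms of \eqref{eq:conv} are thus uncorrelated, and
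\begin{align*}
J\le\frac{(d^*)^2}4\sum_{t\ge0}\trace(\cG_t\cG_t^\top)=\frac{(d^*)^2}4\trace(\cH^\top Q\cH Z).
\end{align*}
Both $\cH^\top Q\cH$ and $Z$ are positive semidefinite, so the last trace is at most the product of their traces. Since $\trace(\cH^\top Q\cH)=2\trace(H_p^\top QH_p)$, item 2) follows. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:dyn} and~\ref{thm:ust}}\label{app:dyn}
\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Condition \eqref{eq:dyn} says that $|CA^t|_\infty\le Gd(t)$. Lemma~\ref{lem:key} bounds the TV distance by $\psi(2G\zeta)$, which is at most $\delta$ by \eqref{eq:slack}. The tracking bound was proved in Appendix~\ref{app:J}. The argument for item 2) in Appendix~\ref{app:ind} involves one time instant only, and it gives the converse when $d$ is replaced by $d(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ust}]
The sequence $z(t):=A_F^tz_0$ satisfies $z(t+1)=Az(t)+Bw(t)$. Hence $x-z$ follows the noiseless dynamics \eqref{eq:sys} from the initial state $\bar x:=x_0-z_0$, and
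\begin{align*}
y(t)=CA_F^tx_0+C(A^t-A_F^t)\bar x+\sum_{t'<t}CA^{t-t'-1}Bu(t').
\end{align*}
The vector $\bar x$ is uniform on a cube of side $\zeta/\delta_2$ centered at $x_0$. For adjacent initial states, its two laws are therefore within TV distance $\delta_2$.

The dither is independent of $\bar x$. For each fixed value of $\bar x$, Lemma~\ref{lem:key} applies with $M_t=CA_F^t$, and by \eqref{eq:slack} the two conditional laws of $V_k$ are within $\delta_1$. Coupling first $\bar x$ and then $V_k$ gives the bound $\delta_1+\delta_2$. Since $z_0$ is bounded and $A_F$ is Schur stable, Appendix~\ref{app:J} gives the tracking bound.
\end{proof}

\end{document}
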